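# Moments and Tails of Bayesian Neural Network Units for All Widths and All Symmetric Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vladimirova et al. (2019) showed that, under Gaussian weights, the $k$-th norm of a unit in layer $\ell$ of a Bayesian neural network has order $k^{\ell/2}$, with constants that depend on the widths. For the same ReLU-like nonlinearities, we determine this norm for every real $k\ge2$, all widths, and arbitrary symmetric priors on weights and biases. The answer is an explicit scalar recursion. It is exact up to a factor $C^\ell$, where $C$ is an absolute constant for ReLU. For priors with regularly growing moments we deduce matching upper and lower tail bounds, uniform in the widths. With Gaussian weights, the tail passes through the Weibull parameters $1/2,1,\dots,\ell/2$ at levels set by the ordered widths. With bounded weights, it is of Weibull type with parameter $\ell/2-1$ over a long intermediate range.

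## 1. Introduction

The prior of a Bayesian neural network is specified on the weights, but it acts on predictions through the distribution that it induces on the units. Two descriptions of this distribution are well known. At a fixed level and for growing width, it becomes Gaussian. At a fixed width and for growing level, it has a Weibull-type tail that gets heavier with depth. Neither description says which behaviour a given network shows at a given level. The answer also depends on the weight prior, and there are empirical reasons to consider non-Gaussian ones (Fortuin et al., 2022).

We study fully connected networks with a fixed input $\boldsymbol h^{(0)}=\boldsymbol x$ and layers
$$
\boldsymbol g^{(j)}=\boldsymbol W^{(j)}\boldsymbol h^{(j-1)}+\boldsymbol b^{(j)},\qquad \boldsymbol h^{(j)}=\phi(\boldsymbol g^{(j)})\in\mathbb R^{H_j}. \tag{1}
$$
We write $g^{(j)}$ and $h^{(j)}$ for one coordinate, $U^{(j)}$ for either of the two, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The main theorem of Vladimirova et al. (2019) states that Gaussian weights give
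$$
\|U^{(\ell)}\|_k\asymp k^{\ell/2}. \tag{2}
$$
In other words, $U^{(\ell)}$ is sub-Weibull with optimal tail parameter $\ell/2$. The ratio of the two constants hidden in (2) is unbounded in the widths.

**Contributions.**

(i) Theorem 3.1 replaces (2) by a two-sided formula whose constants are free of the widths. It holds for all symmetric laws of the weights and biases, which may change from layer to layer and may be bounded, sparse or heavy-tailed. The formula extends to convolutional networks.

(ii) Section 4 derives two-sided tail bounds and solves the formula for Weibull-type priors. For example, take Gaussian weights of variance proportional to $1/H_{j-1}$, and let $H_{(1)}\le\dots\le H_{(\ell-1)}$ be the ordered widths. Then
$$
-\log\mathbb P(|U^{(\ell)}|\ge u)\asymp\min_{0\le r\le\ell-1}\big(u^2H_{(1)}\cdots H_{(r)}\big)^{1/(r+1)} \tag{3}
$$
for all $u\ge u_0$, where neither $u_0$ nor the constants depend on the widths.

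Section 2 reviews earlier work. Section 3 proves the main theorem and the mixed moment inequality on which it rests. Section 4 treats tails and regularization, Section 5 compares the results with solvable cases, and Section 6 concludes. Deterministic computations are in the appendix.

## 2. Related work

The Gaussian limit of wide networks is due to Neal (1996) for one hidden layer, and to Matthews et al. (2018) and Lee et al. (2018) for deep networks. Celli (2026) gives convergence rates for general weights. For Gaussian weights, large deviation principles describe events whose probability is exponentially small in the width, as the width tends to infinity (Vogel, 2024; Macci et al., 2026).

At finite width, (2) has been refined in two directions. Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) computed the exact law for linear and ReLU networks with Gaussian weights and no biases. In that case their results are more precise than ours. Vladimirova et al. (2021) allowed symmetric generalized Weibull-tail weights in ReLU networks and showed that the tail parameters of the layers add up. That statement is asymptotic at fixed widths and holds up to slowly varying factors in the exponent. For general symmetric entries, Hanin and Nica (2020) obtained precise moment asymptotics for the matrix products associated with ReLU networks. They allow the depth to grow, but the moment order is at most of the order of the square root of the width, and their error terms depend on this order and on the law.

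A linear network is a polynomial chaos in its weights. Two-sided moment estimates for chaoses were proved by Latała (2006), Adamczak and Latała (2012), and Kolesko and Latała (2015). Meller (2026) recently covered every order and all symmetric variables satisfying $\|X\|_{2p}\le\alpha\|X\|_p$. These estimates use partition norms of the coefficient tensor, and their constants depend on the order and on $\alpha$. They thus give an implicit width-free formula for linear networks with such weights. Theorem 3.1 concerns networks rather than general tensors. It needs no condition on moment growth, includes the nonlinearity, and has explicit constants.

Our method is closest to that of Latała (1997), who determined the moments of sums of arbitrary independent symmetric variables up to universal constants. His formula for identically distributed summands is the case $p=k$ of Theorem 3.2. The product inequality (10), and the idea of using it with a well-chosen scale, come from his paper.

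## 3. Widths and weight moments determine the moments of deep units

### 3.1. Assumptions on the network

All weights and biases are independent and symmetric. The entries of $\boldsymbol W^{(j)}$ are copies of a variable $W_j$. Those of $\boldsymbol b^{(j)}$ are copies of a variable $b_j$, which may be zero. These laws may depend on the widths. When we consider a moment of order $k$, we assume that $\|W_j\|_k$ and $\|b_j\|_k$ are finite.

**Definition 3.1 (Envelope).** A measurable function $\phi$ has envelope $(a,A,B)$, with $a,A>0$ and $B\ge0$, if
$$
|\phi(u)|\ge a|u|\ \text{ on }\mathbb R_+\text{ or on }\mathbb R_-,\qquad |\phi(u)|\le B+A|u|\ \text{ on }\mathbb R .
$$

This covers the extended envelope property of Vladimirova et al. (2019). ReLU, PReLU, ELU, SELU, GELU and SiLU all have $B=0$, and we then put $A_*=A$. If $B>0$, we assume that $\sigma_*=\min_{j\le\ell}\|g^{(j)}\|_2$ is positive and put $A_*=A+B/\sigma_*$.

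The next lemma is a quantitative form of their Lemma 3.1.

**Lemma 3.1.** *For symmetric $X$ and $d\ge2$,*
$$
\tfrac a{\sqrt2}\|X\|_d\le\|\phi(X)\|_d\le B+A\|X\|_d .
$$

*Proof.* Each half-line carries half of $\mathbb E|X|^d$, and $2^{-1/d}\ge2^{-1/2}$. The upper bound is Minkowski's inequality. ∎

In particular, for $j\ge2$,
$$
\|g^{(j)}\|_2^2\ge\|b_j\|_2^2+\tfrac{a^2}2H_{j-1}\|W_j\|_2^2\,\|g^{(j-1)}\|_2^2 .
$$
So for a fixed nonzero $g^{(1)}$, the constant $A_*$ is bounded uniformly in the widths whenever the numbers $\|b_j\|_2$, or the numbers $H_{j-1}\|W_j\|_2^2$, are bounded below.

### 3.2. Main theorem

For real numbers $2\le p\le k$ and an integer $H\ge1$, define
$$
\mathcal A_k(p,H)=\Big\{(m,d):\ 2\le m\le p,\quad m\le d\le\frac{km}p,\quad d\ge\frac kH\Big\},
$$
$$
T_k(p,H;m,d)=\frac pm\Big(\frac{km}{pd}\Big)^{1/m}\Big(\frac{Hd}k\Big)^{1/d}.
$$
The set $\mathcal A_k(p,H)$ contains $(p,k)$, and all its elements satisfy $2\le d\le k$.

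**Definition 3.2 (Moment profile).** For $2\le p\le k$, let $M_{1,k}(p)=\|g^{(1)}\|_p$. For $j\ge2$, let
$$
M_{j,k}(p)=\max\Big\{\|b_j\|_p,\ \sup_{(m,d)\in\mathcal A_k(p,H_{j-1})}T_k(p,H_{j-1};m,d)\,\|W_j\|_m\,M_{j-1,k}(d)\Big\}. \tag{4}
$$
The moment profile of layer $\ell$ is $M_\ell(k)=M_{\ell,k}(k)$.

The initial value is the norm of a sum of independent variables. It is explicit for Gaussian weights, and Latała (1997) gives it up to universal constants in general. As an aid to intuition, $k/d$ counts the units of the previous layer that are responsible for the $k$-th moment, and $k/m$ counts the responsible weights.

**Theorem 3.1 (Moments of units).** *Consider the network (1) under the assumptions of Section 3.1. Let $\kappa=\min(1,a/6)$ and $\Lambda=1+328A_*$. For every depth $\ell$, all widths and every real $k\ge2$,*
$$
\kappa^\ell M_\ell(k)\le\|U^{(\ell)}\|_k\le\Lambda^\ell M_\ell(k).
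$$
*For ReLU, the constants are $6^{-\ell}$ and $329^\ell$, whatever the priors.*

*Proof.* Ordinary moments of one layer do not suffice to compute those of the next, because the units are dependent. We therefore run the induction on mixed moments. Let $\mathcal F_j$ be generated by the parameters of the first $j$ layers, with $\mathcal F_0$ trivial. For $2\le p\le k$, put
$$
N_j(p)=\Big\|\,\mathbb E\big[|g^{(j)}|^p\mid\mathcal F_{j-1}\big]^{1/p}\Big\|_k ,
$$
and define $\tilde N_j(p)$ in the same way from $h^{(j)}$.

Given $\mathcal F_{j-1}$, the variable $g^{(j)}$ is symmetric. Moreover $N_j(p)\ge\|g^{(j)}\|_2$. Lemma 3.1, applied conditionally, therefore gives
$$
\tfrac a{\sqrt2}N_j(p)\le\tilde N_j(p)\le B+AN_j(p)\le A_*N_j(p). \tag{5}
$$
We claim that
$$
\kappa^{j-1}M_{j,k}(p)\le N_j(p)\le\Lambda^{j-1}M_{j,k}(p)\qquad\text{for all }p\in[2,k]. \tag{6}
$$

*Base step.* We have $N_1(p)=\|g^{(1)}\|_p=M_{1,k}(p)$.

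*Inductive step.* Let $j\ge2$ and $H=H_{j-1}$, and abbreviate $T(m,d)=T_k(p,H;m,d)$. For $y\in\mathbb R^H$, let $S(y)=\|\sum_iW^{(j)}_{1i}y_i\|_p$. Adding an independent centered variable does not decrease an $L^p$ norm. Together with Minkowski's inequality, this gives
$$
\max\big\{\|b_j\|_p,\ \|S(\boldsymbol h^{(j-1)})\|_k\big\}\le N_j(p)\le\|b_j\|_p+\|S(\boldsymbol h^{(j-1)})\|_k. \tag{7}
$$

Given $\mathcal F_{j-2}$, the coordinates of $\boldsymbol h^{(j-1)}$ are i.i.d. Put
$$
Z(m,d)=T(m,d)\,\|W_j\|_m\,\mathbb E\big[|h^{(j-1)}|^d\mid\mathcal F_{j-2}\big]^{1/d}.
$$
Theorem 3.2 below, applied to the conditional law, shows that for every $(m,d)\in\mathcal A_k(p,H)$,
$$
4^{-k}Z(m,d)^k\le\mathbb E\big[S(\boldsymbol h^{(j-1)})^k\mid\mathcal F_{j-2}\big]\le164^k\sum_{(m',d')\in\mathcal A^0}Z(m',d')^k .
$$
Here $\mathcal A^0\subset\mathcal A_k(p,H)$ is deterministic and has at most $2k$ elements.

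Now take expectations. We have $\|Z(m,d)\|_k=T(m,d)\|W_j\|_m\tilde N_{j-1}(d)$ and $(2k)^{1/k}\le2$. By (5),
$$
\tfrac a6\,\Theta\le\|S(\boldsymbol h^{(j-1)})\|_k\le328A_*\Theta,\qquad \Theta=\sup_{\mathcal A_k(p,H)}T(m,d)\|W_j\|_mN_{j-1}(d).
$$
Inserting the induction hypothesis in $\Theta$ and using (7) proves (6).

Finally, $\|g^{(\ell)}\|_k=N_\ell(k)$ and $\|h^{(\ell)}\|_k=\tilde N_\ell(k)$, so (5) and (6) give the theorem. ∎

**Remark 3.1 (Fixed widths).** On $\mathcal A_k(p,H)$, each of $p/m$, $km/(pd)$ and $Hd/k$ lies in $[1,H]$, so $1\le T_k\le H^2$. Up to width-dependent constants, $M_\ell(k)$ therefore equals $P_\ell$, where $P_1=\|g^{(1)}\|_k$ and $P_j=\max\{\|b_j\|_k,\|W_j\|_kP_{j-1}\}$. For Gaussian priors $P_\ell\asymp k^{\ell/2}$, which recovers (2).

**Remark 3.2 (Limits of the statement).** A gap exponential in $\ell$ is unavoidable over the envelope class. Indeed, ReLU and twice ReLU share the envelope $(1,2,0)$, and without biases their pre-nonlinearities differ by the factor $2^{\ell-1}$.

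Symmetry cannot be weakened to centering. Take ReLU, the scalar input $1$, no biases, and centered weights that have all moments and are bounded above but not below. Then $h^{(\ell)}$ is bounded, whereas $M_\ell(k)\to\infty$.

### 3.3. Intermediate theorem

**Theorem 3.2 (Mixed moments of a random linear form).** *Let $2\le p\le k$. Let $W_1,\dots,W_H$ be independent copies of a symmetric $W\in L^p$, and put $S(y)=\|\sum_iW_iy_i\|_p$. Let $\boldsymbol Y$ consist of $H$ independent copies of $Y\in L^k$. Write $T(m,d)=T_k(p,H;m,d)$. Then*
$$
\frac14\sup_{\mathcal A_k(p,H)}T(m,d)\|W\|_m\|Y\|_d\ \le\ \|S(\boldsymbol Y)\|_k\ \le\ 164\max_{\mathcal A^0}T(m,d)\|W\|_m\|Y\|_d ,
$$
*where $\mathcal A^0\subset\mathcal A_k(p,H)$ has at most $2k$ elements and depends only on $(p,k,H)$.*

*Proof.*

*1. Lower bound.* Fix $(m,d)\in\mathcal A_k(p,H)$, so that $1\le p/m\le k/d\le H$. Let $r$ and $s$ be the largest powers of two not exceeding $p/m$ and $k/d$, respectively. Then $r$ divides $s$, and $s\le H$. Choose $s$ disjoint blocks $Q\subset\{1,\dots,H\}$, each of size
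$$
\nu=\lfloor H/s\rfloor\ge\frac{Hd}{2k}.
$$
Merge the blocks into $r$ groups $G$ of $s/r$ blocks each. For fixed $y$, let
$$
X_G=\sum_{i\in G}W_iy_i,\qquad z_Q=\Big(\sum_{i\in Q}|y_i|^d\Big)^{1/d}.
$$

Discarding the unused indices does not increase $S(y)$. The $X_G$ are independent and symmetric, so they can be represented as their moduli times independent signs. All these signs are positive with probability $2^{-r}$. The arithmetic–geometric mean inequality and $p/r\ge m$ then give
$$
S(y)^p\ge2^{-r}\,\mathbb E\Big(\sum_G|X_G|\Big)^p\ge2^{-r}r^p\prod_G\mathbb E|X_G|^{p/r}\ge2^{-r}r^p\prod_G\|X_G\|_m^{p/r}. \tag{8}
$$

Next, condition on the $|W_i|$ and apply Jensen's inequality. Since $2\le m\le d$,
$$
\mathbb E|X_G|^m\ge\mathbb E\Big(\sum_{i\in G}W_i^2y_i^2\Big)^{m/2}\ge\|W\|_m^m\sum_{i\in G}|y_i|^m\ge\|W\|_m^m\sum_{Q\subset G}z_Q^m\ge\|W\|_m^m\,\frac sr\prod_{Q\subset G}z_Q^{mr/s}.
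$$
As $r/p\le1/2$, inequality (8) becomes
$$
S(y)\ge2^{-1/2}\,r^{1-1/m}s^{1/m}\,\|W\|_m\prod_Qz_Q^{1/s}. \tag{9}
$$

Now let $y=\boldsymbol Y$. The $z_Q$ are i.i.d. and $k/s\ge d$, so
$$
\Big\|\prod_Qz_Q^{1/s}\Big\|_k=\|z_Q\|_{k/s}\ge\|z_Q\|_d=\nu^{1/d}\|Y\|_d\ge2^{-1/2}\Big(\frac{Hd}k\Big)^{1/d}\|Y\|_d .
$$
We also have $r^{1-1/m}s^{1/m}\ge\frac12(p/m)^{1-1/m}(k/d)^{1/m}$. Substituting both estimates in (9) proves the lower bound.

*2. A product inequality.* Let $\psi(x)=\frac12(|1+x|^p+|1-x|^p)$. This function is even and convex, hence nondecreasing on $\mathbb R_+$. For complex $z$ we have $|1\pm z|^2=1+|z|^2\pm2\operatorname{Re}z$. Convexity of $v\mapsto v^{p/2}$ therefore gives
$$
\tfrac12\big(|1+z|^p+|1-z|^p\big)\le\psi(|z|).
$$
For real $v$ and $x$, take $z=x/(v+\mathrm i)$, which has modulus at most $|x|$. We obtain
$$
\tfrac12\big(|v+\mathrm i+x|^p+|v+\mathrm i-x|^p\big)\le|v+\mathrm i|^p\,\psi(x).
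$$
Adding the symmetric summands $W_iy_i/t$ one at a time yields Latała's inequality: for every $t>0$,
$$
S(y)^p\le t^p\,\mathbb E\Big|\mathrm i+\sum_iW_iy_i/t\Big|^p\le t^p\prod_{i=1}^H\mathbb E\,\psi(Wy_i/t). \tag{10}
$$
Put $K=k/p$ and $f(x)=(\mathbb E\,\psi(Wx))^K$. Raising (10) to the power $K$ and integrating in $\boldsymbol Y$ gives
$$
\mathbb E\,S(\boldsymbol Y)^k\le t^k\big(\mathbb Ef(Y/t)\big)^H. \tag{11}
$$

*3. Expansion of $f$.* Consider the grids
$$
\Gamma=\{2,\dots,\lfloor p\rfloor\}\cup\{p\},\qquad\Gamma'=\{1,\dots,\lfloor K\rfloor\}\cup\{K\}.
$$
They satisfy $|\Gamma||\Gamma'|\le p\cdot2K=2k$, as well as $\sum_\Gamma2^{-m}\le\frac12$ and $\sum_{\Gamma'}2^{-n}\le1$. Since $mn\ge m+n-1$,
$$
\sum_{(m,n)\in\Gamma\times\Gamma'}2^{-mn}\le1. \tag{12}
$$
By Lemma A.1(a),
$$
\mathbb E\,\psi(Wx)\le1+\sum_{m\in\Gamma}\Big(\frac{5p|x|\,\|W\|_m}m\Big)^m\le1+\max_{m\in\Gamma}\Big(\frac{10p|x|\,\|W\|_m}m\Big)^m .
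$$
Let $\beta(m,n)=(p/m)(K/n)^{1/m}\|W\|_m$. Lemma A.1(b) and $8^{1/m}\le3$ now give
$$
\mathbb Ef(Y/t)\le1+\sum_{(m,n)\in\Gamma\times\Gamma'}\Big(\frac{30\,\beta(m,n)\|Y\|_{mn}}t\Big)^{mn}. \tag{13}
$$

*4. Choice of $\mathcal A^0$ and of $t$.* Let $\lambda=k/H$. In the coordinates $d=mn$, the set $\mathcal A_k(p,H)$ is the part of the rectangle $[2,p]\times[1,K]$ where $mn\ge\lambda$. In these coordinates,
$$
T(m,d)\|W\|_m=\beta(m,n)(d/\lambda)^{1/d}.
$$
Send each grid point $(m,n)$ to the admissible point
$$
(m',n')=\begin{cases}(m,n)&\text{if }mn\ge\lambda,\\ (m,\lambda/m)&\text{if }mn<\lambda\le mK,\\ (\lambda/K,K)&\text{if }mK<\lambda.\end{cases}
$$
Let $\mathcal A^0$ be the set of resulting pairs $(m',m'n')$, and let $R$ be the maximum in the statement. If $R=0$, then $W$ or $Y$ vanishes and there is nothing to prove.

We claim that every grid point satisfies, with $d=mn$,
$$
\big(\beta(m,n)\|Y\|_d\big)^d\le R^d(e^\lambda-1). \tag{14}
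$$
If $d\ge\lambda$, the left side is at most $R^d\lambda/d$, which suffices. If $d<\lambda$, then $m'\ge m$, $n'\ge n$ and $m'n'=\lambda$. In both of the last two cases of the definition,
$$
\beta(m,n)\le\frac{m'}m\Big(\frac{n'}n\Big)^{1/m}\beta(m',n')\le\frac\lambda d\,\beta(m',n').
$$
Since $\|Y\|_d\le\|Y\|_\lambda$, the left side of (14) is at most $R^d(\lambda/d)^d\le R^de^{\lambda/e}$. Here $\lambda>2$, so $e^{\lambda/e}\le e^\lambda-1$. This proves (14).

Take $t=60R$. By (12), (13) and (14), $\mathbb Ef(Y/t)\le e^\lambda$. Then (11) gives $\|S(\boldsymbol Y)\|_k\le60eR\le164R$. ∎

### 3.4. Convolutional neural networks

Let $H_j$ now be the number of channels. At position $z$, without padding, the pre-nonlinearities are
$$
g^{(j)}_{i,z}=b^{(j)}_i+\sum_\tau\sum_{i'=1}^{H_{j-1}}W^{(j)}_{i,i',\tau}\,h^{(j-1)}_{i',z+\tau},
$$
where $\tau$ ranges over at most $q$ offsets. We take $h^{(j)}_{i,z}=\phi(g^{(j)}_{i,z})$. If $\phi\ge0$, we also allow the maximum or the average of such values over a window of at most $q$ positions. The minimum defining $\sigma_*$ now runs over positions too.

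**Proposition 3.1.** *Theorem 3.1 holds for these networks, with $\kappa/q$ and $q^2\Lambda$ in place of $\kappa$ and $\Lambda$. The initial value $M_{1,k}(p)$ is the maximum of $\|g^{(1)}_{1,z}\|_p$ over the first-layer positions $z$ connected to the unit.*

*Proof.* Define the mixed moments position by position. Given $\mathcal F_{j-1}$, the bias and the inner sums for different $\tau$ are independent and symmetric. The mixed moment of $g^{(j)}_{i,z}$ thus lies between the maximum and the sum of their mixed moments.

For fixed $\tau$, the variables $h^{(j-1)}_{i',z+\tau}$, $i'\le H_{j-1}$, are i.i.d. given $\mathcal F_{j-2}$. Theorem 3.2 therefore applies to each inner sum as before. A pooled value lies between $1/q$ times any one entry of its window and the sum of all entries.

Each layer thus loses an additional factor of at most $q$ in the lower bound and $q^2$ in the upper bound, and introduces a maximum over connected positions. These maxima commute with the recursion (4), so they can all be moved to the first layer. ∎

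## 4. Regularization of the units at finite width

### 4.1. From moments to tails

**Theorem 4.1 (Two-sided tails).** *Assume in addition that $\|X\|_{2m}\le\alpha\|X\|_m$ for some $\alpha\ge1$, all $m\ge2$, and every $X$ among $g^{(1)}$ and $W_j,b_j$, $2\le j\le\ell$. There is a constant $C$, depending only on $(\ell,\alpha,a,A_*)$, such that for all $t\ge C$,*
$$
\mathbb P\big(|U^{(\ell)}|>CM_\ell(t)\big)\le e^{-t}\le\mathbb P\big(|U^{(\ell)}|\ge M_\ell(t)/C\big).
$$

*Proof.* Write $U=U^{(\ell)}$, which we may assume is not identically zero. The first bound follows from Theorem 3.1 and Markov's inequality at order $t$.

By Lemma A.2 and Theorem 3.1, $\|U\|_{2k}\le L\|U\|_k$ for all $k\ge2$, with $L=(4\alpha\Lambda/\kappa)^\ell$. The Paley–Zygmund inequality for $|U|^k$ gives
$$
\mathbb P\big(|U|\ge\tfrac12\|U\|_k\big)\ge(1-2^{-k})^2L^{-2k}\ge(2L)^{-2k}.
$$
Choose $k=t/(2\log(2L))$, which is at least $2$ when $C$ is large. The right side then equals $e^{-t}$. Moreover,
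$$
\kappa^\ell M_\ell(t)\le\|U\|_t\le L^{\lceil\log_2(t/k)\rceil}\|U\|_k ,
$$
and $t/k$ depends only on $L$. This proves the second bound. ∎

### 4.2. Weibull-type priors

We now use the standard scaling $W_j=w_j/\sqrt{H_{j-1}}$ for $j\ge2$, and write $w_1=g^{(1)}$. Assume that, for some $D\ge1$, some $\theta_j\ge0$ and all $m\ge2$,
$$
D^{-1}m^{\theta_j}\le\|w_j\|_m\le Dm^{\theta_j}\quad(j\ge1),\qquad\|b_j\|_m\le Dm^{\min(\theta_j,1/2)}\quad(j\ge2). \tag{15}
$$
Bounded, Gaussian and Laplace weights have $\theta_j=0$, $1/2$ and $1$, respectively. For a fixed input $\boldsymbol x\neq0$, the condition on $w_1$ is inherited from the first-layer parameters, because
$$
\max_i|x_i|\,\|W_1\|_m\le\|g^{(1)}\|_m\le\sum_i|x_i|\,\|W_1\|_m+\|b_1\|_m .
$$
From now on, the constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $\ell$, $D$, the $\theta_j$ and the envelope.

**Corollary 4.1 (Closed forms).** *Assume (15) and let $k\ge2$.*

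*(a) Suppose that all $\theta_j\le1/2$. Put $\bar H_0=\bar H_\ell=1$ and $\bar H_j=H_j$ otherwise. Then*
$$
\|U^{(\ell)}\|_k\asymp\sqrt k\ \prod_{j=1}^{\ell-1}\Big(1+\frac k{H_j}\Big)^{1/2}\ \prod_{j=1}^{\ell}\Big(1+\frac k{\bar H_{j-1}\bar H_j}\Big)^{\theta_j-1/2}.
$$

*(b) Suppose that all $\theta_j\ge1/2$. Then $\|U^{(\ell)}\|_k\asymp\sqrt k\,\max_{J\subset\{1,\dots,\ell-1\}}\Phi(J)$, where*
$$
\Phi(J)=\prod_{j\in J}\Big(\frac k{H_j}\Big)^{1/2}\prod_{j:\ \{j-1,j\}\subset J\cup\{0,\ell\}}k^{\theta_j-1/2}.
$$

The proof is in the appendix. For Gaussian weights and biases, the width-uniform form of (2) is therefore
$$
\|U^{(\ell)}\|_k\asymp\sqrt k\prod_{j=1}^{\ell-1}\Big(1+\frac k{H_j}\Big)^{1/2}\asymp\max_{0\le r\le\ell-1}\frac{k^{(r+1)/2}}{\sqrt{H_{(1)}\cdots H_{(r)}}}. \tag{16}
$$

### 4.3. The penalty on the units

Vladimirova et al. (2019) interpret the tail of a unit as an approximate penalty $|u|^{2/\ell}$. We measure this penalty by
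$$
I(u)=-\log\mathbb P(|U^{(\ell)}|\ge u),
$$
and make no claim about densities.

Suppose that $M_\ell\asymp F$, where $F$ is continuous and piecewise a power function, with positive exponents that do not depend on the widths. Condition (15) implies the hypothesis of Theorem 4.1. Hence, for $u\ge u_0$,
$$
F^{-1}(u/C)\le I(u)\le F^{-1}(Cu),\qquad\text{so that}\qquad I(u)\asymp F^{-1}(u).
$$
The threshold $u_0$ is free of the widths, because the expressions in Corollary 4.1 are bounded in the widths at fixed $k$.

Inverting (16) proves (3). The exponent $2/(r+1)$ is in force while $I(u)$ lies between the orders $H_{(r)}$ and $H_{(r+1)}$. The $\mathcal L^{2/\ell}$ penalty thus concerns only events whose probability is exponentially small in the *largest* width.

Now take $\ell\ge2$, a common width $H$ and a common parameter $\theta$.

Suppose that $\theta\ge1/2$. If $|J|=r<\ell-1$, at most $r$ consecutive pairs lie in $J\cup\{0,\ell\}$, so $\Phi(J)\le(k^\theta/\sqrt H)^r$. The maximum of $\Phi$ is therefore attained at the empty set or at the full set, and
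$$
\|U^{(\ell)}\|_k\asymp\sqrt k+k^{\theta\ell}H^{-(\ell-1)/2}.
$$

Suppose that $\theta\le1/2$, and put $\gamma=\ell/2-1+2\theta$. Part (a) gives
$$
\|U^{(\ell)}\|_k\asymp\begin{cases}\sqrt k&\text{if }k\le H,\\ \sqrt H\,(k/H)^\gamma&\text{if }H\le k\le H^2,\\ H^{1/2+\gamma}(k/H^2)^{\theta\ell}&\text{if }k\ge H^2.\end{cases}
$$
Table 1 lists the inverses. For $\theta=0$, we invert only on the range $k\le H^2$.

| Prior | $I(u)\asymp u^2$ | Intermediate range | Far tail |
|---|---|---|---|
| $\theta\ge\frac12$ | $u^2\le H^{(\ell-1)/(2\theta\ell-1)}$ | none | $(uH^{(\ell-1)/2})^{1/(\theta\ell)}$ |
| $0<\theta<\frac12$ | $u^2\le H$ | $H(u/\sqrt H)^{1/\gamma}$, up to $u=H^{1/2+\gamma}$ | $H^2(u/H^{1/2+\gamma})^{1/(\theta\ell)}$ |
| $\theta=0$, $\ell\ge3$ | $u^2\le H$ | $H(u/\sqrt H)^{2/(\ell-2)}$, up to $u=H^{(\ell-1)/2}/C$ | $+\infty$ for $u>CH^{(\ell-1)/2}$ |

*Table 1. Order of the penalty $I(u)$ for $u\ge u_0$, uniformly in the width $H$.*

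For priors lighter than Gaussian and $\ell\ge3$, we have $\gamma>\theta\ell$. The intermediate range is then heavier-tailed than the asymptotic parameter $\theta\ell$ suggests. In particular, bounded weights give a range with tails heavier than exponential as soon as $\ell\ge5$.

## 5. Comparison with solvable cases

The following linear networks without biases serve as checks on the formulas.

*Gaussian weights.* Up to scale, the unit is a standard normal variable times independent factors $\chi_{H_j}/\sqrt{H_j}$, $j<\ell$. Since $\|\chi_H\|_k\asymp\sqrt{H+k}$, this agrees with (16).

*Two layers.* The unit is a sum of $H$ independent copies of $X=W_2\,g^{(1)}$. For $p=k$, the constraints force $m=d$, and (4) reduces to
$$
\sup\Big\{\frac kd\Big(\frac Hk\Big)^{1/d}d^{1/d}\,\|X\|_d:\ \max(2,k/H)\le d\le k\Big\}.
$$
Up to the bounded factor $d^{1/d}$, this is the formula of Latała (1997).

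*Random signs.* With the scalar input $1$, the unit takes its largest value $H^{(\ell-1)/2}$ exactly when all paths have positive sign. This event has probability $2^{(\ell-3)H-(\ell-2)H^2}$. For $\ell\ge3$ its penalty has order $H^2$, which matches the end of the intermediate range in Table 1.

## 6. Conclusion and future work

Up to a constant factor per layer, every moment of order $k\ge2$ of a unit is determined by the widths and by one-dimensional moments, through the recursion (4). The sub-Weibull parameter $\ell/2$ is the limit of this formula for Gaussian weights and large $k$. The formula also shows where that limit starts to apply and what precedes it.

Three questions remain open. The factor $C^\ell$ is too coarse for the regime where depth is proportional to width, and removing it requires more information on $\phi$ than its envelope. For sparse or Student priors, Theorem 3.1 gives all finite moments of order at least two with the same constants, but our tail bounds are uniform only under the growth condition of Theorem 4.1. Finally, we have treated a single input, and joint tails at several inputs would describe the prior on functions more fully.

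## References

Adamczak, R. and Latała, R. (2012). Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1103–1136.

Celli, L. (2026). Wide neural networks with general weights: convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

Fortuin, V., Garriga-Alonso, A., Ober, S., Wenzel, F., Rätsch, G., Turner, R., van der Wilk, M. and Aitchison, L. (2022). Bayesian neural network priors revisited. *ICLR*.

Hanin, B. and Nica, M. (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376. arXiv:1812.05994.

Kolesko, K. and Latała, R. (2015). Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails. *Statist. Probab. Lett.* 107, 210–214.

Latała, R. (1997). Estimation of moments of sums of independent real random variables. *Ann. Probab.* 25, 1502–1513.

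Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* 34.

Lee, J., Bahri, Y., Novak, R., Schoenholz, S., Pennington, J. and Sohl-Dickstein, J. (2018). Deep neural networks as Gaussian processes. *ICLR*.

Macci, C., Pacchiarotti, B., Papagiannouli, K., Torrisi, G. L. and Trevisan, D. (2026). Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276.

Matthews, A., Rowland, M., Hron, J., Turner, R. and Ghahramani, Z. (2018). Gaussian process behaviour in wide deep neural networks. *ICLR*.

Meller, R. (2026). Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.

Neal, R. (1996). *Bayesian Learning for Neural Networks*. Springer.

Noci, L., Bachmann, G., Roth, K., Nowozin, S. and Hofmann, T. (2021). Precise characterization of the prior predictive distribution of deep ReLU networks. *NeurIPS*. arXiv:2106.06615.

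Vladimirova, M., Verbeek, J., Mesejo, P. and Arbel, J. (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*. arXiv:1810.05193.

Vladimirova, M., Arbel, J. and Girard, S. (2021). Bayesian neural network unit priors and generalized Weibull-tail property. *ACML*. arXiv:2110.02885.

Vogel, Q. (2024). Large deviations of Gaussian neural networks with ReLU activation. arXiv:2405.16958.

Zavatone-Veth, J. and Pehlevan, C. (2021). Exact marginal prior distributions of finite Bayesian neural networks. *NeurIPS*. arXiv:2104.11734.

## A. Additional technical results

**Lemma A.1 (Binomial bounds for real exponents).** *With $\psi$, $\Gamma$ and $\Gamma'$ as in Section 3.3, for all $x\ge0$,*
$$
\text{(a)}\quad\psi(x)\le1+\sum_{m\in\Gamma}\Big(\frac{5px}m\Big)^m,\qquad\qquad\text{(b)}\quad(1+x)^K\le1+\sum_{n\in\Gamma'}\Big(\frac{8Kx}n\Big)^n .
$$

*Proof.* In each case a single term of the sum suffices. If $x\ge1$, use $m=p$ and $n=K$, since $1+x\le2x$. Now let $x<1$.

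(a) If $px<2$, then $\psi(x)\le\cosh(px)\le1+(px)^2$, and we use $m=2$. Otherwise take $m=\lfloor px\rfloor\in\Gamma$. Then $\psi(x)\le e^{px}\le e^{3m/2}\le5^m\le(5px/m)^m$.

(b) If $Kx<1$, then $(1+x)^K\le e^{Kx}\le1+2Kx$, and we use $n=1$. Otherwise take $n=\lfloor Kx\rfloor\in\Gamma'$. Then $e^{Kx}\le e^{2n}\le8^n\le(8Kx/n)^n$. ∎

**Lemma A.2 (Growth of the profile).** *Under the hypothesis of Theorem 4.1, $M_\ell(k)\le(4\alpha)^\ell M_\ell(k/2)$ for all $k\ge4$.*

*Proof.* Write $v'=\max(2,v/2)$ for $v\ge2$, so that $k'=k/2$. Let $(m,d)\in\mathcal A_k(p,H)$. We first check that $(m',d')\in\mathcal A_{k'}(p',H)$. The conditions $2\le m'\le\min(p',d')$ and $d'\ge k'/H$ are immediate. If $p'=2$ or $d'=2$, then $p'd'/k'\le2\le m'$. Otherwise $p'd'/k'=pd/(2k)\le m/2\le m'$.

Next, we have $1/m'\ge1/m$, $1/d'\ge1/d$, and
$$
\frac{p'}{m'}\ge\frac p{2m},\qquad\frac{k'm'}{p'd'}\ge\max\Big(1,\frac{km}{4pd}\Big),\qquad\frac{Hd'}{k'}\ge\frac{Hd}k\ge1 .
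$$
Hence $T_k(p,H;m,d)\le4\,T_{k'}(p',H;m',d')$. Every variable in the hypothesis satisfies $\|X\|_v\le\alpha\|X\|_{v'}$. Induction in (4) now gives $M_{j,k}(p)\le(4\alpha)^jM_{j,k'}(p')$. ∎

**Proof of Corollary 4.1.** Under (15), $A_*$ is bounded independently of the widths, so by Theorem 3.1 it suffices to evaluate $M_\ell(k)$. With $H=H_{j-1}$, a rearrangement gives
$$
T_k(p,H;m,d)\,\|W_j\|_m\sqrt{\frac dp}=d^{1/d}\Big(\frac kH\Big)^{\frac12-\frac1d}\,\frac{\|w_j\|_m}{\sqrt m}\,\Big(\frac{pd}{km}\Big)^{\frac12-\frac1m}. \tag{17}
$$

*1. Biases.* Let $M^0$ denote the recursion (4) without its bias terms. The pair $d=\max(2,k/H)$, $m=\max(2,pd/k)$ is admissible. For this pair, the last factor of (17) equals $1$, and the first two factors multiply to $\sqrt d$. Thus
$$
M^0_{j,k}(p)\gtrsim\sqrt p\,m^{\theta_j-1/2}M^0_{j-1,k}(d)\ge p^{\min(\theta_j,1/2)}M^0_{j-1,k}(d).
$$
Since $M^0_{1,k}\gtrsim1$, induction gives $M^0_{j,k}(p)\gtrsim p^{\min(\theta_j,1/2)}\gtrsim\|b_j\|_p$ for $j\ge2$. A second induction gives $M_{j,k}\asymp M^0_{j,k}$.

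*2. Unrolling the recursion.* By (17) and $1\le d^{1/d}\le e^{1/e}$,
$$
M_\ell(k)\asymp\sqrt k\ \sup\ \prod_{j=1}^{\ell-1}\Big(\frac k{H_j}\Big)^{\frac12-\frac1{d_j}}\ \prod_{j=1}^\ell m_j^{\theta_j-\frac12}\rho_j,\qquad\rho_j=\Big(\frac{d_{j-1}d_j}{km_j}\Big)^{\frac12-\frac1{m_j}}. \tag{18}
$$
Here $d_0=d_\ell=k$, and the supremum is over
$$
\max(2,k/H_j)\le d_j\le k,\qquad\max(2,d_{j-1}d_j/k)\le m_j\le\min(d_{j-1},d_j).
$$
These constraints force $m_1=d_1$, which accounts for the initial value $\|w_1\|_{d_1}$. They also imply $\rho_j\le1$.

*3. Part (a).* Every admissible choice satisfies
$$
(k/H_j)^{1/2-1/d_j}\le\max(1,k/H_j)^{1/2},\qquad m_j\ge\max\big(2,k/(\bar H_{j-1}\bar H_j)\big).
$$
As $\theta_j\le1/2$, this gives the upper bound. For the lower bound, take
$$
d_j=\max(2,k/\bar H_j),\qquad m_j=\max(2,d_{j-1}d_j/k)=\max\big(2,k/(\bar H_{j-1}\bar H_j)\big).
$$
Then $\rho_j=1$ and $(k/H_j)^{1/2-1/d_j}\asymp(1+k/H_j)^{1/2}$.

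*4. Part (b).* The case $k=2$ is immediate, so let $k>2$. As $\theta_j\ge1/2$, the product in (18) is at most
$$
V(\boldsymbol d)=\prod_{j=1}^{\ell-1}\Big(\frac k{H_j}\Big)^{\frac12-\frac1{d_j}}\ \prod_{j=1}^\ell\min(d_{j-1},d_j)^{\theta_j-\frac12}.
$$
We maximize $V$ over $[2,k]^{\ell-1}$. When $H_j\le k$, the function $V$ is nondecreasing in $d_j$, so we may take $d_j=k$.

Write $d_j=2(k/2)^{\tau_j}$ with $\tau_j\in[0,1]$. When $H_j>k$, the term $(1/d_j-1/2)\log(H_j/k)$ of $\log V$ is convex in $\tau_j$. Replace every $\tau_j$ by $\mathbf 1\{\tau_j>\xi\}$, with one common $\xi$ uniform on $(0,1)$. This preserves the means of $\tau_j$ and of $\min(\tau_{j-1},\tau_j)$. By Jensen's inequality, it does not decrease the mean of $\log V$.

So $V$ is maximal at a point with all $d_j\in\{2,k\}$, and with $d_j=k$ whenever $H_j\le k$. With $m_j=\min(d_{j-1},d_j)$, this point is admissible in (18) and has all $\rho_j=1$. Let $V_J$ be the value of $V$ when $d_j=k$ for $j\in J$ and $d_j=2$ for the other $j\in\{1,\dots,\ell-1\}$. We have shown that $M_\ell(k)\asymp\sqrt k\,\max_JV_J$. Moreover,
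$$
V_J\asymp\Phi(J)\prod_{j\in J}H_j^{1/k},
$$
which gives the lower bound.

For the upper bound, let $\theta_*=\max_j\theta_j$. If $j\in J$ and $H_j>e^k$, then
$$
V_J\le(ke^{-k})^{\frac12-\frac1k}\,k^{2\theta_*}\,V_{J\setminus\{j\}}\le k^{2\theta_*+1/2}e^{1-k/2}\,V_{J\setminus\{j\}}\lesssim V_{J\setminus\{j\}} .
$$
After removing all such indices, each remaining factor $H_j^{1/k}$ is at most $e$. Hence $\max_JV_J\asymp\max_J\Phi(J)$. ∎
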